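# Asymptotic Complexities and Linear Inequalities between Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vyugin, and Vovk determined which tuples occur as the asymptotic complexities of one language w.r.t. several loss functions. This paper gives a short self-contained proof of their theorem, including its effective and polynomial-time versions. The restrictions on the tuples come from a separating hyperplane, because a linear inequality between generalised entropies lets a finite table translate predictions from one game to another. All permitted tuples are then realised by a single construction. Computability of the loss functions and effective mixing turn out to be unnecessary.

## 1 Introduction

In on-line prediction, outcomes $x_1,x_2,\ldots$ from a finite alphabet are revealed one at a time. Before seeing $x_t$, a strategy commits to a prediction $\gamma_t$, and afterwards it pays $\lambda(x_t,\gamma_t)$. The asymptotic complexity of a set of sequences is the best long-run loss per step that can be guaranteed on that set. How far can this number move when the loss function changes?

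Fortnow and Lutz [FL05] gave tight bounds for the absolute and logarithmic losses. Kalnishkan, Vyugin, and Vovk [KVV14] answered the question for any finite family of weakly mixable games: the possible tuples of complexities form a lattice or a semilattice generated by the convex hull of the entropy vectors. Theirs is the only proof of the full theorem that we know of. It passes through thirty lemmas, propositions, and corollaries, and draws on appendices about computation with real numbers. Its central tool is a recalibration lemma, a relative of what is now called calibeating [FH23, CHJL26].

The proof below has six short lemmas. To bound the tuples, we show that linear inequalities between entropies carry over to complexities, and separate two convex sets. This replaces recalibration, the geometry of the closures and their boundaries, and the induction on the number of games. To realise a tuple, we use periodic strategies and a greedy choice of outcomes. This replaces the hierarchy of blocks and the Chernoff estimates. The strategies we construct need only finite tables and cyclic counters, so the three versions of the theorem are proved together.

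Several ingredients have earlier sources.

- Rounding to finitely many predictions, taking unions of languages to obtain maxima, and alternating over fast-growing epochs to obtain minima all come from [KVV14].
- Linear inequalities between predictive complexities were studied in [Kal02]. An entropy criterion for converting one loss into another by randomised rounding is given in [GPT26, Theorem 1.16]. Lemma 6 is in the same spirit.
- Lemma 5 is a dual form of the fact that weakly mixable games are convex [KV08].
- Lemma 3 is the max–min argument from the lattice version of the Stone–Weierstrass theorem [Sto48].
- Lemma 7 uses the sequence of van der Corput [vdC35].
- The method of Lemma 8, choosing outcomes so that a supermartingale does not grow, goes back to Ville [Vil39]; see also [MT15].

Sections 2 and 3 contain the definitions, Section 4 states the theorem, and Section 5 proves it.

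## 2 Preliminaries

### 2.1 Games and Strategies

Let $\Omega$ be a finite set of outcomes, and let $\Omega^*$ and $\Omega^\infty$ be the sets of finite and infinite sequences over it. We write $|\boldsymbol x|$ for the length of $\boldsymbol x$ and $\boldsymbol x|_n$ for its first $n$ elements.

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ has a nonempty compact space $\Gamma$ of predictions and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. The predictions all of whose losses are finite are required to be dense in $\Gamma$. A *strategy* is a map $\mathfrak A:\Omega^*\to\Gamma$, and its loss on $\boldsymbol x\in\Omega^n$ is
$$\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)=\sum_{t=1}^n\lambda\bigl(x_t,\mathfrak A(\boldsymbol x|_{t-1})\bigr).$$

We say that $\mathfrak A$ *merges* $\mathfrak A_1$ and $\mathfrak A_2$ *with tolerance* $\varepsilon$ if
$$\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)\le\min\bigl(\mathrm{Loss}_{\mathfrak A_1}(\boldsymbol x),\mathrm{Loss}_{\mathfrak A_2}(\boldsymbol x)\bigr)+\varepsilon n+o(n)$$
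uniformly in $\boldsymbol x\in\Omega^n$. A game is *weakly mixable* if any two strategies can be merged with tolerance $0$.

### 2.2 Entropies and Closures

For a distribution $p$ on $\Omega$ put $\lambda(p,\gamma)=\sum_\omega p(\omega)\lambda(\omega,\gamma)$, where $0\cdot\infty=0$. The *generalised entropy* of the game is $H(p)=\inf_\gamma\lambda(p,\gamma)$.

When several games $\mathfrak G_1,\ldots,\mathfrak G_K$ over $\Omega$ are given, a subscript indicates the game. Their *entropy hull* $\mathcal H\subseteq\mathbb R^K$ is the convex hull of the points $(H_1(p),\ldots,H_K(p))$.

Inequalities, maxima, and minima of vectors are taken coordinatewise. The *upper $\le$-closure* of $\mathcal H$ is its smallest superset closed under maxima of pairs. The *$\le$-closure* is its smallest superset closed under both maxima and minima of pairs.

We quote three textbook facts.

- The convex hull of a compact subset of $\mathbb R^K$ is compact.
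- If $C,Q\subseteq\mathbb R^d$ are disjoint nonempty convex sets, $C$ is compact, and $Q$ is closed, then some linear functional $\psi$ satisfies $\sup_Q\psi<\min_C\psi$.
- Every open cover of a compact metric space has a *Lebesgue number* $\eta>0$: each subset of diameter less than $\eta$ lies in a member of the cover.

## 3 Asymptotic Complexities

### 3.1 Non-effective Complexities

A *language* is an infinite subset of $\Omega^*$ or a nonempty subset of $\Omega^\infty$. Let $L[n]$ be $L\cap\Omega^n$ in the first case and $\{\boldsymbol x|_n:\boldsymbol x\in L\}$ in the second. The upper and lower *uniform* complexities are
$$\overline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\limsup_{n}\max_{\boldsymbol x\in L[n]}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)}{n},\qquad
\underline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\liminf_{n}\max_{\boldsymbol x\in L[n]}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)}{n},$$
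where $n$ runs over the lengths with $L[n]\ne\varnothing$. For $L\subseteq\Omega^\infty$ there are also the upper and lower *non-uniform* complexities
$$\overline{\overline{\mathrm{AC}}}(L)=\inf_{\mathfrak A}\sup_{\boldsymbol x\in L}\limsup_{n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}{n},\qquad
\underline{\underline{\mathrm{AC}}}(L)=\inf_{\mathfrak A}\sup_{\boldsymbol x\in L}\liminf_{n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}{n}.$$
The definitions give
$$\underline{\underline{\mathrm{AC}}}\le\underline{\mathrm{AC}}\le\overline{\mathrm{AC}},\qquad
\underline{\underline{\mathrm{AC}}}\le\overline{\overline{\mathrm{AC}}}\le\overline{\mathrm{AC}}.\tag{1}$$

### 3.2 Effective Complexities

Suppose that $\Gamma$ is a compact subspace of a Euclidean space. A strategy is *computable* if some machine, given $\boldsymbol x$ and $d$, outputs multiples of $2^{-d}$ that lie within $2^{-d}$ of the coordinates of $\mathfrak A(\boldsymbol x)$. It is *polynomial-time computable* if the machine takes time polynomial in $|\boldsymbol x|$ and $d$. The same terms apply to single predictions, viewed as constant strategies.

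The game is *(polynomial-time) computable* if such predictions are dense in $\Gamma$ and $e^{-\lambda}$ is a (polynomial-time) computable real function. We will not use the second condition. The game is *(polynomial-time) computably very weakly mixable* if, for each $\varepsilon>0$, any two (polynomial-time) computable strategies are merged with tolerance $\varepsilon$ by a third strategy of that kind.

Taking the infima of Section 3.1 over computable or polynomial-time computable strategies gives the *effective* and the *polynomial-time* complexities. These also satisfy (1).

## 4 The Main Result and Discussion

**Theorem 1** ([KVV14, Theorem 6])**.** *Let $\mathfrak G_1,\ldots,\mathfrak G_K$, $K\ge1$, be weakly mixable games over $\Omega$ with entropy hull $\mathcal H$. The set of tuples $(\mathrm{AC}_1(L),\ldots,\mathrm{AC}_K(L))$ equals*

1. *the $\le$-closure of $\mathcal H$, if $\mathrm{AC}=\underline{\mathrm{AC}}$ and $L$ ranges over the infinite subsets of $\Omega^*$, or if $\mathrm{AC}$ is either $\underline{\mathrm{AC}}$ or $\underline{\underline{\mathrm{AC}}}$ and $L$ ranges over the nonempty subsets of $\Omega^\infty$;*
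2. *the upper $\le$-closure of $\mathcal H$, if $\mathrm{AC}=\overline{\mathrm{AC}}$ and $L$ ranges over the infinite subsets of $\Omega^*$, or if $\mathrm{AC}$ is either $\overline{\mathrm{AC}}$ or $\overline{\overline{\mathrm{AC}}}$ and $L$ ranges over the nonempty subsets of $\Omega^\infty$.*

*For games that are computable and computably very weakly mixable, these statements hold for effective complexities. Under the polynomial-time forms of these two assumptions, they hold for polynomial-time complexities.*

**Remark 2.** The proof uses mixability only in Lemma 5, where the merged strategy need not be computable, and none of its algorithms evaluates a loss function. Hence the effective and polynomial-time statements also hold for all weakly mixable games with Euclidean prediction spaces in which the computable, respectively polynomial-time computable, points are dense.

## 5 Proof of the Main Theorem

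Fix one of the three versions of the theorem. Call a strategy or a prediction *admissible* if that version allows it, so that it is arbitrary, computable, or polynomial-time computable, respectively. All games below are among $\mathfrak G_1,\ldots,\mathfrak G_K$, and $i,j,k$ range over $\{1,\ldots,K\}$.

### 5.1 Closures and Rounding

**Lemma 3.** *A point $c\in\mathbb R^K$ belongs to*

1. *the upper $\le$-closure of $\mathcal H$ if and only if for every $j$ there is $h^j\in\mathcal H$ with $h^j\le c$ and $h^j_j\ge c_j$;*
2. *the $\le$-closure of $\mathcal H$ if and only if for all $i,j$ there is $h^{ij}\in\mathcal H$ with $h^{ij}_i\le c_i$ and $h^{ij}_j\ge c_j$.*

*Proof.* If the witnesses exist, then $c=\max_j h^j$ in Part 1. In Part 2 we have $c=\min_i\max_j h^{ij}$, since $\max_j h^{ij}$ is at least $c$ and agrees with $c$ in coordinate $i$.

Conversely, each point of $\mathcal H$ is its own witness. Both conditions pass from $c$ and $c'$ to $\max(c,c')$: use the witness of the point with the larger $j$th coordinate. The second condition also passes to $\min(c,c')$: use the witness of the point with the smaller $i$th coordinate. $\square$

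For a given game, let $D$ be the set of admissible predictions all of whose losses are finite. It is dense in $\Gamma$, being the intersection of a dense set and a dense open set.

Call a strategy *simple* if it has the form $\boldsymbol x\mapsto f_{\iota(\boldsymbol x)}$, where $f_1,\ldots,f_R\in D$ and the index function $\iota:\Omega^*\to\{1,\ldots,R\}$ is arbitrary, computable, or polynomial-time computable, according to the version. Simple strategies are admissible and have bounded loss per step.

**Lemma 4.** *For each game and each $\varepsilon>0$:*

1. *there is a finite $F\subseteq D$ with $H(p)\le\min_{f\in F}\lambda(p,f)\le H(p)+\varepsilon$ for all $p$;*
2. *for every admissible $\mathfrak A$ there is a simple $\mathfrak A'$ with $\mathrm{Loss}_{\mathfrak A'}(\boldsymbol x)\le\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)+\varepsilon|\boldsymbol x|$ for all $\boldsymbol x$.*

*Proof.* For $f\in D$ consider the open set
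$$U_f=\{\gamma\in\Gamma:\lambda(\omega,f)<\lambda(\omega,\gamma)+\varepsilon\text{ for all }\omega\}.$$
These sets cover $\Gamma$. Indeed, given $\gamma$, the inequalities with $\lambda(\omega,\gamma)=\infty$ hold for every $f\in D$. The others hold for all $f$ in a neighbourhood of $\gamma$, and this neighbourhood meets $D$. Any finite subcover $\{U_f:f\in F\}$ gives Part 1.

For Part 2, let $\mathfrak A'(\boldsymbol x)$ be some $f\in F$ with $\mathfrak A(\boldsymbol x)\in U_f$. In the two effective versions we select $f$ as follows. Fix $d$ such that $2^{1-d}$ is less than a Lebesgue number of the subcover in the maximum norm. Computing $\mathfrak A(\boldsymbol x)$ with precision $d$ returns one of finitely many grid points $z$, because $\Gamma$ is bounded. For each of them, $\{\gamma\in\Gamma:\|\gamma-z\|_\infty\le2^{-d}\}$ lies in a single $U_f$. So $f$ can be read off from $z$ using a fixed finite table. $\square$

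By Part 1, each entropy is a uniform limit of finite continuous functions. It is therefore continuous, and $\mathcal H$ is compact. By Part 2, **all complexities may be calculated using simple strategies only**. In particular, they are finite.

### 5.2 Transfer Lemma

**Lemma 5.** *Suppose that $v:\Omega\to\mathbb R$ satisfies $H(p)<\sum_\omega p(\omega)v(\omega)$ for all $p$. Then some $\gamma\in D$ satisfies $\lambda(\omega,\gamma)<v(\omega)$ for all $\omega$.*

*Proof.* By continuity and compactness, the two sides of the assumed inequality differ by at least $3\varepsilon$ for some $\varepsilon>0$. Take $F$ from Lemma 4. The constant strategies $f\in F$ are admissible, so we can merge them one after another, each time with tolerance $\varepsilon/|F|$. Call the result $\mathfrak A$. If $\boldsymbol x\in\Omega^n$ has empirical distribution $p$, then, uniformly in $\boldsymbol x$,
$$\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)\le n\min_{f\in F}\lambda(p,f)+\varepsilon n+o(n)\le\sum_{t=1}^n v(x_t)-\varepsilon n+o(n).$$
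If every prediction $\gamma$ had an outcome with $\lambda(\omega,\gamma)\ge v(\omega)$, then playing such outcomes against $\mathfrak A$ would violate this bound for large $n$. So the open set $\{\gamma:\lambda(\omega,\gamma)<v(\omega)\text{ for all }\omega\}$ is nonempty, and hence it meets $D$. $\square$

**Lemma 6** (transfer)**.** *Let $\varnothing\ne I\subseteq\{1,\ldots,K\}$, $b\in\mathbb R$, and $a_i\ge0$ for $i\in I$. Suppose that*
$$H_j(p)<b+\sum_{i\in I}a_iH_i(p)\quad\text{for all }p.$$
*If $\mathrm{AC}$ is an upper complexity, or if it is a lower complexity and $|I|=1$, then every language on which it is defined satisfies*
$$\mathrm{AC}_j(L)\le b+\sum_{i\in I}a_i\mathrm{AC}_i(L).$$

*Proof.* Take a simple strategy $\mathfrak A_i$ for each $\mathfrak G_i$, $i\in I$. For each tuple $(\gamma_i)_{i\in I}$ of their values, the function $v(\omega)=b+\sum_ia_i\lambda_i(\omega,\gamma_i)$ has $p$-mean at least $b+\sum_ia_iH_i(p)>H_j(p)$. Lemma 5 gives $\gamma\in D_j$ with $\lambda_j(\cdot,\gamma)<v$.

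There are finitely many tuples, so looking up $\gamma$ in a table defines a simple strategy $\mathfrak B$ for $\mathfrak G_j$. For all nonempty $\boldsymbol x$,
$$\frac{\mathrm{Loss}_{\mathfrak B}(\boldsymbol x)}{|\boldsymbol x|}\le b+\sum_{i\in I}a_i\frac{\mathrm{Loss}_{\mathfrak A_i}(\boldsymbol x)}{|\boldsymbol x|}.$$
The operations $\max$, $\sup$, $\limsup$, and $\liminf$ are monotone and commute with the maps $u\mapsto b+au$, $a\ge0$. The first three are also subadditive, which is needed only when $|I|>1$. Apply the operations that define $\mathrm{AC}$ to both sides, and take the infimum over each $\mathfrak A_i$. $\square$

### 5.3 Tuples of Complexities Lie in the Closures

Let $c=(\mathrm{AC}_1(L),\ldots,\mathrm{AC}_K(L))$ and fix $j$. For an upper complexity put $I=\{1,\ldots,K\}$. For a lower complexity let $I$ be any singleton. By Lemma 3 it suffices to find $h\in\mathcal H$ with $h_i\le c_i$ for all $i\in I$ and $h_j\ge c_j$.

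Suppose that there is no such $h$. Then the compact convex set
$$C=\bigl\{\bigl((h_i-c_i)_{i\in I},\ c_j-h_j\bigr):h\in\mathcal H\bigr\}\subseteq\mathbb R^{|I|+1}$$
misses the closed nonpositive orthant. A separating functional is bounded above on the orthant, so it has nonnegative coefficients and is positive on $C$. As $C$ is compact, we may increase the last coefficient slightly and then scale it to $1$. This gives $a_i\ge0$ and $\delta>0$ such that
$$\sum_{i\in I}a_i(h_i-c_i)+c_j-h_j>\delta\quad\text{for all }h\in\mathcal H.$$
Thus Lemma 6 applies with $b=c_j-\delta-\sum_{i\in I}a_ic_i$. It yields $c_j\le c_j-\delta$, a contradiction.

### 5.4 Filling in the Closures

#### 5.4.1 Sources and Typical Sequences

A *source* is any sequence $p_1,p_2,\ldots$ of distributions on $\Omega$; it need not be computable. A periodic sequence $\gamma_1,\gamma_2,\ldots$ in $D$ is identified with the simple strategy that outputs $\gamma_t$ on step $t$.

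**Lemma 7.** *For every $h\in\mathcal H$ there is a source such that, for every $k$:*

1. *$\frac1n\sum_{t\le n}H_k(p_t)\to h_k$;*
2. *for each $\varepsilon>0$, some periodic sequence $(\gamma_t)$ in $D_k$ satisfies $\lim_n\frac1n\sum_{t\le n}\lambda_k(p_t,\gamma_t)<h_k+\varepsilon$.*

*Proof.* If $t$ has binary expansion $\sum_{s\ge0}\beta_s2^s$, put $\theta_t=\sum_{s\ge0}\beta_s2^{-s-1}$. The residue of $t$ modulo $2^d$ determines, and is determined by, the interval $[u2^{-d},(u+1)2^{-d})$ containing $\theta_t$. So $(\theta_t)$ visits each dyadic interval with frequency equal to its length. By approximation from inside and outside, the same holds for every interval. Hence
$$\frac1n\sum_{t\le n}\varphi(\theta_t)\to\int_0^1\varphi(\theta)\,d\theta\quad\text{for every real step function }\varphi.\tag{2}$$

Since $h$ is a finite convex combination of entropy vectors, there is a distribution-valued step function $P$ on $[0,1)$ with $\int_0^1H_k(P(\theta))\,d\theta=h_k$ for all $k$. Put $p_t=P(\theta_t)$. Part 1 follows from (2).

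By Part 1 of Lemma 4, there is a step function $g:[0,1)\to D_k$ with
$$\int_0^1\lambda_k(P(\theta),g(\theta))\,d\theta<h_k+\varepsilon.$$
The finitely many values of $g$ have finite losses, so this strict inequality survives small moves of the breakpoints of $g$. We may therefore assume that $g$ is constant on each interval $[u2^{-d},(u+1)2^{-d})$ for some $d$. Then $\gamma_t=g(\theta_t)$ has period $2^d$, and (2) gives Part 2. $\square$

Given a source and a simple strategy $\mathfrak A$ for one of the games, define its *deviation* on $\boldsymbol x\in\Omega^n$ by
$$\Delta_{\mathfrak A}(\boldsymbol x)=\mathrm{Loss}_{\mathfrak A}(\boldsymbol x)-\sum_{t\le n}\lambda\bigl(p_t,\mathfrak A(\boldsymbol x|_{t-1})\bigr).$$

**Lemma 8.** *Fix a source and simple strategies $\mathfrak A_1,\mathfrak A_2,\ldots$, possibly for different games. There is a nonempty $T\subseteq\Omega^\infty$ such that:*

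1. *for each $r\ge1$, we have $\Delta_{\mathfrak A_r}(\boldsymbol x|_n)=O(\sqrt n)$ uniformly in $\boldsymbol x\in T$;*
2. *for every simple strategy $\mathfrak A_0$, in any of the games, some $\boldsymbol x\in T$ satisfies $\Delta_{\mathfrak A_0}(\boldsymbol x|_n)=O(\sqrt n)$.*

*Proof.* Let $C_r>0$ bound the one-step losses of $\mathfrak A_r$, and put $Z_r=\Delta_{\mathfrak A_r}/C_r$. Define
$$T=\Bigl\{\boldsymbol x\in\Omega^\infty:\sum_{r\ge1}2^{-r}Z_r(\boldsymbol x|_n)^2\le2n\text{ for all }n\Bigr\}.$$
Part 1 is immediate.

Given $\mathfrak A_0$, define $Z_0$ in the same way and put $W=\sum_{r\ge0}2^{-r}Z_r^2$. For $\boldsymbol y\in\Omega^n$, each increment $Z_r(\boldsymbol y\omega)-Z_r(\boldsymbol y)$ lies in $[-1,1]$ and has mean zero when $\omega$ is drawn from $p_{n+1}$. Therefore the mean of $Z_r(\boldsymbol y\omega)^2$ is at most $Z_r(\boldsymbol y)^2+1$, and the mean of $W(\boldsymbol y\omega)$ is at most $W(\boldsymbol y)+2$.

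Start from the empty sequence and always append an outcome that increases $W$ by at most $2$. The resulting $\boldsymbol x$ has $W(\boldsymbol x|_n)\le2n$ for all $n$. Thus $\boldsymbol x\in T$ and $Z_0(\boldsymbol x|_n)^2\le2n$. $\square$

#### 5.4.2 The Language

If $|\Omega|=1$, then $\mathcal H$ is a single point and Section 5.3 already proves the theorem. So assume that $|\Omega|\ge2$, and fix distinct strings $\boldsymbol w_1,\ldots,\boldsymbol w_K$ of a common length $\ell$.

Let $c$ belong to the $\le$-closure of $\mathcal H$. Take witnesses $h^{ij}$ from Lemma 3 and corresponding sources $(p^{ij}_t)$ from Lemma 7. If $c$ belongs to the upper $\le$-closure, which we call the *upper case*, take $h^{ij}=h^j$ and use the same source for all $i$.

Since $h^{ij}_i\le c_i$, for each $r\ge1$ there is a periodic strategy $(\gamma^{ijr}_t)$ for $\mathfrak G_i$ with
$$\lim_n\frac1n\sum_{t\le n}\lambda_i(p^{ij}_t,\gamma^{ijr}_t)<c_i+\frac1r.\tag{3}$$

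Let the *epoch* of step $t$ be the least $m\ge1$ with $t\le m!$, and let its *colour* $i(t)\in\{1,\ldots,K\}$ be congruent to $m$ modulo $K$. For each $j$, apply Lemma 8 to the source
$$p^j_t=p^{i(t)j}_t$$
and to the countably many strategies $(\gamma^{ijr}_t)$, where $i$ and $r$ vary. Call the resulting set $T_j$, and put
$$L=\bigcup_j\{\boldsymbol w_j\boldsymbol x:\boldsymbol x\in T_j\}.$$
We show that the $j$th part of $L$ is hard for $\mathfrak G_j$ at all times, while the whole of $L$ is easy for $\mathfrak G_i$ whenever an epoch of colour $i$ ends.

*Lower bound.* Let step $n$ lie in epoch $m\ge3$. The first $m-2$ epochs contain $(m-2)!<n/(m-1)=o(n)$ steps. The other steps up to $n$ form two intervals, each of one colour. If such an interval $(u,v]$ has colour $i$, then subtracting two partial sums in Part 1 of Lemma 7 gives
$$\sum_{u<t\le v}H_j(p^j_t)=(v-u)h^{ij}_j+o(n).$$
As $h^{ij}_j\ge c_j$ for every $i$, we obtain $\sum_{t\le n}H_j(p^j_t)\ge c_jn-o(n)$.

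Now let $\mathfrak A$ be a simple strategy for $\mathfrak G_j$. Apply Part 2 of Lemma 8 to the simple strategy $\mathfrak A_0(\boldsymbol y)=\mathfrak A(\boldsymbol w_j\boldsymbol y)$. Since $\lambda_j(p,\gamma)\ge H_j(p)$, the resulting $\boldsymbol x\in T_j$ satisfies
$$\mathrm{Loss}_{\mathfrak A}\bigl((\boldsymbol w_j\boldsymbol x)|_{\ell+n}\bigr)\ge\mathrm{Loss}_{\mathfrak A_0}(\boldsymbol x|_n)\ge\sum_{t\le n}H_j(p^j_t)-O(\sqrt n)\ge c_jn-o(n).$$
Hence
$$\underline{\underline{\mathrm{AC}}}_j(L)\ge c_j.\tag{4}$$

*Upper bound.* Fix $i$ and $r$. Let $\mathfrak B$ output a fixed element of $D_i$ unless its input begins with some $\boldsymbol w_j$. On input $\boldsymbol w_j\boldsymbol y$, let it output $\gamma^{ijr}_{|\boldsymbol y|+1}$. This strategy is simple.

Let $n\to\infty$ through the numbers $m!$ with $m\equiv i\pmod K$. Then $p^j_t=p^{ij}_t$ for all $j$ and all $t\in(n/m,n]$, that is, on all but $o(n)$ of the first $n$ steps. In the upper case this equality holds for every $t$, and we let $n$ run through all positive integers instead.

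The one-step losses of $\mathfrak B$ are bounded. So, along the chosen values of $n$, Part 1 of Lemma 8 and (3) give
$$\max_{\boldsymbol z\in L[\ell+n]}\mathrm{Loss}_{\mathfrak B}(\boldsymbol z)\le\max_j\sum_{t\le n}\lambda_i(p^j_t,\gamma^{ijr}_t)+O(\sqrt n)\le\Bigl(c_i+\frac1r\Bigr)n+o(n).$$
Since $r$ is arbitrary,
$$\underline{\mathrm{AC}}_i(L)\le c_i,\qquad\text{and in the upper case}\quad\overline{\mathrm{AC}}_i(L)\le c_i.\tag{5}$$

By (1), (4), and (5), both tuples of lower complexities of $L$ equal $c$. In the upper case, so do both tuples of upper complexities. Finally, the finite prefixes of elements of $L$ form an infinite subset of $\Omega^*$ with the same uniform complexities as $L$. Together with Section 5.3, this proves Theorem 1. $\square$
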